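\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\title{Universal three-dimensional Gaussian fluctuations of consistent random surface growth with a reflecting wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The non-commutative random walk on $U(\mathfrak{so}_N)$ has a three-dimensional Gaussian limit \cite{Z}, but it has been identified with a classical growing surface only along space-like paths. We show that the whole field is the universal limit of a class of classical growth processes. A growth from the densely packed initial condition is called consistent if each level follows the one-level Borodin--Kuan chain given the history of the entire surface, and if the lower levels are uniformly distributed given the trajectories of the upper levels. By measuring the non-commutative walk continuously, we construct a consistent Markov growth with explicit rates. We then prove that for every consistent growth, Markov or not, the height fluctuations converge to the non-commutative field when they are averaged against test functions at finitely many levels and times, in any order. The covariance kernel is explicit and is logarithmically singular in all three directions. The push-block dynamics is not consistent, and its time-like fluctuations are not addressed.
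\end{abstract}

\section{Introduction}

Interlacing particle systems provide exactly solvable models of Anisotropic Kardar--Parisi--Zhang (AKPZ) growth in $2+1$ dimensions. For the push-block model of Borodin and Ferrari \cite{BF}, the height fluctuations converge to a pullback of the Gaussian free field along space-like paths, on which the level decreases as time increases. The same authors conjectured that this pullback also describes the remaining, time-like, directions. Kuan \cite{K16} approached the third dimension through a non-commutative random walk on $U(\mathfrak{gl}_N)$, of the kind introduced by Biane \cite{Bi}. This walk agrees with the particle system along space-like paths, and its limit is the three-dimensional Gaussian field of the minors of stochastic Wigner matrices \cite{Bo}.

Growth with a reflecting wall was introduced by Borodin and Kuan \cite{BK}, and its fluctuations at a fixed time were found in \cite{K14}. Zhou \cite{Z} described its law along space-like paths, constructed the corresponding walk on $U(\mathfrak{so}_N)$, and obtained a new three-dimensional Gaussian field. In both settings, the time-like results concern non-commuting operators. The walk does not preserve the Gelfand--Tsetlin subalgebra, so it does not restrict to a Markov chain on surfaces, and Kuan \cite{K16} expected the agreement with the particle system to fail along time-like paths. Random matrices have the same defect: the spectra of two consecutive Brownian minors form a Markov process, but those of three do not \cite{ANM,CD}. This leaves two questions. Is the non-commutative field the limit of a classical Markov growth process? If so, which property of the dynamics selects it?

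We answer both questions for the model with a wall, started from the densely packed configuration. We call a growth \emph{consistent} if it has two properties. First, each level follows the one-level chain of \cite{BK} even when the history of all other levels is known. Second, the Gibbs property of the lower levels holds even when the whole trajectories of the upper levels are known. Theorem \ref{thm:exist} shows that continuous measurement of the non-commutative walk produces a consistent Markov growth. It moves by avalanches, in which a jump on one level triggers a jump on the next with an explicit inverse-square probability. There are infinitely many other consistent growths.

Our main result, Theorem \ref{thm:main}, is that \emph{every} consistent growth has the field of \cite{Z} as its limit. The convergence holds jointly for averages of the height function at arbitrary macroscopic levels and times, and it needs no further assumption on how the levels interact. In the liquid region, the covariance behaves like $-\frac1{2\pi^2}\log$ of the Euclidean distance in space-time. Thus consistent growths have exactly the space-like laws of an AKPZ model, but their limit does not have the slow directions conjectured in \cite{BF} for push-block dynamics. The push-block process of \cite{BK} is not consistent, and we prove nothing about its time-like behaviour.

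Several ingredients have precedents. Different interlacing dynamics with the same one-level evolutions are studied in \cite{BP}. The limit of frequent measurements goes back to \cite{MS}. Our inverse-square kernel is a lattice analogue of the two-level generator in \cite{ANM}, and a rule of the same shape for Young diagrams is the case $q=t\to1$ of \cite{AF}. The analysis of a single level uses Perelomov--Popov measures as in \cite{BG} and characteristics as in \cite{H}. The main new step is a law of large numbers for the joint jumps of two distant levels. Consistency provides one martingale structure in time and another in the level, in the spirit of \cite{CW}. It also forces certain quadratic statistics of the jumps to equal traces in the non-commutative model. A trace-norm estimate then shows that, in any consistent growth, the location of a jump moves by only $O(\log L)$ sites per level on average, where $L$ is the size of the system. This makes the martingale in the level direction negligible.

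\medskip
\textbf{Outline of the paper.} Section 2 collects the representation theory and recalls the two models. In section 3, we define consistent growth and construct it from the non-commutative walk. Section 4 proves the law of large numbers for joint jumps. In section 5, we deduce the Gaussian fluctuations and compute the covariance kernel.

\section{Preliminaries}

\subsection{Representation theory}

The standard facts below can be found in \cite{Ze}. Level $m\ge1$ refers to the group $SO(m)$; it is level $m-1$ in \cite{BK,Z}. Put $n=\lfloor m/2\rfloor$. The irreducible representations $V_\lambda$ of $SO(m)$ are indexed by \emph{signatures}. These are integer vectors with $\lambda_1\ge\dots\ge\lambda_n\ge0$ for odd $m$, and $\lambda_1\ge\dots\ge\lambda_{n-1}\ge|\lambda_n|$ for even $m$. We write $l_i=\lambda_i+m/2-i$.

The restriction of $V_\lambda$ to $SO(m-1)$ is multiplicity free. We write $\mu\prec\lambda$ if it contains $V_\mu$, which means
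\[
\lambda_1\ge\mu_1\ge\dots\ge\lambda_n\ge|\mu_n|\quad(m\text{ odd}),\qquad
\lambda_1\ge\mu_1\ge\dots\ge\mu_{n-1}\ge|\lambda_n|\quad(m\text{ even}).
\]
A \emph{pattern} of height $N$ is a chain $T=(\lambda^{(1)}\prec\dots\prec\lambda^{(N)})$. The patterns with top row $\lambda$ index the orthonormal Gelfand--Tsetlin basis $\xi_T$ of $V_\lambda$.

The product $V_\lambda\otimes\C^m$ is also multiplicity free. We write $\lambda'\sim\lambda$ if it contains $V_{\lambda'}$. Either $\lambda'$ is a signature obtained by changing one coordinate of $\lambda$ by $\pm1$, or $\lambda'=\lambda$. The second case occurs when $m$ is odd and $\lambda_n>0$, and when $m=1$. Set $r(\lambda,\lambda')=\dim\lambda'/\dim\lambda$, so that $\sum_{\lambda'\sim\lambda}r(\lambda,\lambda')=m$.

We regard operators on $V_\lambda\otimes\C^m$ as $m\times m$ matrices with entries in $\operatorname{End}V_\lambda$. On both $V_\lambda$ and $V_\lambda\otimes\C^m$, let $\tr_\lambda$ be the trace divided by $\dim\lambda$. The associated trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and the operator norm is $\|\cdot\|$. By Schur's lemma and rotation invariance, the projection $\Pi_{\lambda'}$ onto $V_{\lambda'}$ satisfies
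\begin{equation}\label{eq:schur}
\sum_{a=1}^m(\Pi_{\lambda'})_{aa}=r(\lambda,\lambda')\,\mathrm{Id},\qquad \tr_\lambda(\Pi_{\lambda'})_{mm}=\frac{r(\lambda,\lambda')}{m}.
\end{equation}

A function $Y$ of the level $m$ signature acts on each finite-dimensional representation of $SO(N)$, $N\ge m$, by scalars on the $SO(m)$-isotypic components. The operators coming from different levels commute, so functions of patterns act as well. The Gelfand--Tsetlin subalgebra of $U(\mathfrak{so}_N)$ consists of such functions. The action of $Y$ on $V_\lambda\otimes\C^N$ is denoted by $\Delta Y$.

Let $F_{ab}=E_{ab}-E_{ba}\in\mathfrak{so}_N$. The Casimir element $c_m=-\sum_{a<b\le m}F_{ab}^2$ has the eigenvalues $c_m(\lambda)=\sum_i\lambda_i(\lambda_i+m-2i)$. For $\lambda'\sim\lambda$, put
\[
s(\lambda,\lambda')=\tfrac12\big(c_m(\lambda')-c_m(\lambda)\big).
\]
This equals $\frac12\pm l_i$ if $l_i$ changes by $\pm1$, so it records the location and the direction of the jump. These numbers are the eigenvalues on $V_\lambda\otimes\C^m$ of the self-adjoint operator
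\begin{equation}\label{eq:S}
S_m=\tfrac12(\Delta c_m-c_m\otimes1),\qquad (S_m)_{ab}=\tfrac{m-1}2\delta_{ab}-F_{ab}\quad(a,b\le m).
\end{equation}
When $\C^m$ is replaced by $\C^N$, the other entries of $S_m$ are zero.

Every odd function $f$ on $\mathbb Z+\frac{m-1}2$ can be written as $f(s)=\phi(s+\frac12)-\phi(s-\frac12)$ with $\phi$ even. The function $Y(\lambda)=\sum_i\phi(l_i)$ then satisfies
\begin{equation}\label{eq:grad}
Y(\lambda')-Y(\lambda)=f(s(\lambda,\lambda')),\qquad \Delta Y-Y\otimes1=f(S_m).
\end{equation}
Finally, let $D_\lambda(\zeta)=\zeta^{m-2n}\prod_i(\zeta^2-l_i^2)$. Comparing residues by means of Weyl's dimension formula gives the Perelomov--Popov formula \cite{PP}
\begin{equation}\label{eq:PP}
\sum_{\lambda'\sim\lambda}\frac{r(\lambda,\lambda')}{\zeta-s(\lambda,\lambda')}=\Big(1-\frac1{2\zeta}\Big)\Big(\frac{D_\lambda(\zeta+\frac12)}{D_\lambda(\zeta-\frac12)}-1\Big).
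\end{equation}

\subsection{Random surface growth with a wall}

A pattern describes a stepped surface whose particles on level $m$ are at distances $|l_i^{(m)}|$ from the wall. The zero pattern is the densely packed configuration. The height function of an evolving pattern is
\[
H(x,m,t)=\#\{i:|l_i^{(m)}(t)|>x\}.
\]
The \emph{one-level chain} has the semigroup $Q_t$ generated by
\[
\mathcal QY(\lambda)=\frac12\sum_{\lambda'\sim\lambda}r(\lambda,\lambda')\big(Y(\lambda')-Y(\lambda)\big).
\]
It makes unit jumps at total rate at most $m/2$, so all exponential moments are finite. Along a space-like path, the push-block process of \cite{BK} is a Markov chain that moves forward in time by $Q_t$ and down one level with probabilities $\dim\mu/\dim\lambda$, $\mu\prec\lambda$, the signs of the last coordinates being forgotten \cite[Proposition 3.1]{Z}.

The non-commutative walk of \cite{Z} is built from the states $\langle\cdot\rangle_t$ given by the class functions $e^{t\operatorname{Tr}(O-I)}$. Its Markov operators are $P_t=(\mathrm{id}\otimes\langle\cdot\rangle_t)\circ\Delta$, where $\Delta$ is the coproduct. In our notation,
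\begin{equation}\label{eq:L}
P_{t/2}=e^{t\mathcal L},\qquad \mathcal LX=\frac12\sum_{a=1}^N\big((\Delta X)_{aa}-X\big),\qquad \langle X\rangle_{t/2}=\sum_\lambda Q_t(0,\lambda)\tr_\lambda X .
\end{equation}
The same formula defines $\mathcal L$ as a bounded operator on bounded families $X=(X_\lambda\in\operatorname{End}V_\lambda)$. By \eqref{eq:schur}, $\mathcal L=\mathcal Q$ on functions of a single level.

\begin{Example}
For $N=4$, the element $X=F_{12}(F_{12}F_{34}-F_{13}F_{24}+F_{14}F_{23})$ is in the Gelfand--Tsetlin subalgebra. However, $\mathcal LX=-F_{34}$ does not commute with $c_3$. Hence $P_t$ does not act on functions of patterns.
\end{Example}

\section{Consistent growth and the non-commutative random walk}

In this section, we define the class of processes to be studied and show that it is not empty.

\begin{Definition}
A \emph{consistent growth} of height $N$ is a right-continuous process $T(t)=(\lambda^{(m)}(t))_{m\le N}$ of patterns which starts from the zero pattern and has the following properties for every $m$.
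\begin{itemize}
\item[(M)] For $t\le t'$, the law of $\lambda^{(m)}(t')$ given $\mathcal F_t=\sigma(T(u):u\le t)$ is $Q_{t'-t}(\lambda^{(m)}(t),\cdot)$.
\item[(G)] For each $t$, the law of $(\lambda^{(1)}(t),\dots,\lambda^{(m)}(t))$ given $\mathcal H_m=\sigma(\lambda^{(k)}(u):k\ge m,\ u\ge0)$ is uniform on the patterns with top row $\lambda^{(m)}(t)$.
\end{itemize}
\end{Definition}

The process $T(t)$ need not be Markov. Discarding the levels above a given one leaves a consistent growth.

Let $\mathcal E$ replace each $X_\lambda$ by its diagonal part in the Gelfand--Tsetlin basis. On functions of patterns, $\mathcal EP_{\varepsilon/2}$ is the transition operator seen by an observer who measures the whole pattern after every time step $\varepsilon$.

\begin{Theorem}\label{thm:exist}
\begin{enumerate}
\item[(1)] As $k\to\infty$, the operators $(\mathcal EP_{t/2k})^k$ on bounded functions of patterns converge in norm to the semigroup of the Markov chain with rates
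\begin{equation}\label{eq:q}
q(T,T')=\frac12\sum_{a=1}^N|\langle\xi_{T'},\xi_T\otimes e_a\rangle|^2 .
\end{equation}
Here $\xi_{T'}$ is viewed in $V_{\lambda^{(N)}}\otimes\C^N$, and the rate is zero unless the top rows are related by $\sim$. Started from the zero pattern, this chain is a consistent growth. We call it the \emph{observed growth}.
\item[(2)] After the signs are forgotten, every consistent growth has the same law as the process of \cite{BK} along each space-like path. Moreover, for arbitrary levels $m,m'$, central elements $Y\in U(\mathfrak{so}_m)$ and $Y'\in U(\mathfrak{so}_{m'})$, and $t\le t'$,
\begin{equation}\label{eq:two}
\E\big[Y(\lambda^{(m)}(t))\,Y'(\lambda^{(m')}(t'))\big]=\big\langle Y\,P_{(t'-t)/2}Y'\big\rangle_{t/2}.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Remark}
The push-block process violates (M), since a jump on level $m$ can be blocked by level $m-1$.
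\end{Remark}

\subsection{Calculating the rates}

Fix signatures $\lambda$ of level $m\ge2$ and $\nu$ of level $m-1$. The space $\operatorname{Hom}_{SO(m-1)}(V_\nu,V_\lambda\otimes\C^m)$ has two orthonormal bases. The first consists of vectors $|\lambda'\rangle$ with $\lambda'\sim\lambda$ and $\nu\prec\lambda'$. The second comes from the splitting $\C^m=\C^{m-1}\oplus\C e_m$. It consists of vectors $|\mu\rangle$ with $\mu\prec\lambda$ and $\mu\sim\nu$, together with one vector $|*\rangle$ if $\nu\prec\lambda$. The squared moduli of the inner products form a doubly stochastic matrix, with entries $K_{\lambda,\nu}(\mu,\lambda')$ and $K_{\lambda,\nu}(*,\lambda')$.

These matrices define an \emph{avalanche dynamics}. Each level has an exponential clock of rate $\frac12$. When the clock of level $a$ rings, that level moves from $\lambda$ to $\lambda'$ with probability $K_{\lambda,\nu}(*,\lambda')$, where $\nu=\lambda^{(a-1)}$. For $a=1$ this move is idle. The higher levels are then updated in turn: if level $m-1$ has moved from $\mu$ to $\nu$, then level $m$ moves from $\lambda$ to $\lambda'$ with probability $K_{\lambda,\nu}(\mu,\lambda')$. Idle moves $\lambda'=\lambda$ count as moves.

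\begin{Proposition}\label{prop:rates}
The avalanche dynamics has the rates \eqref{eq:q}. If $\nu\not\prec\lambda$, the move of level $m$ is forced. If $\nu\prec\lambda$, put
\[
\alpha_{\lambda'}=s(\lambda,\lambda'),\qquad \beta_\mu=s(\mu,\nu)+\tfrac12,\qquad g(\zeta)=\frac{\prod_\mu(\zeta-\beta_\mu)}{\prod_{\lambda'}(\zeta-\alpha_{\lambda'})},
\]
where $\lambda'$ and $\mu$ run over the labels of the two bases. Let $\mathsf a(\lambda')$ be the residue of $g$ at $\alpha_{\lambda'}$, and let $\mathsf b(\mu)$ be the residue of $-1/g$ at $\beta_\mu$. A residue is halved if two labels share the same value. Then
\[
K_{\lambda,\nu}(*,\lambda')=\mathsf a(\lambda'),\qquad K_{\lambda,\nu}(\mu,\lambda')=\frac{\mathsf a(\lambda')\,\mathsf b(\mu)}{(\alpha_{\lambda'}-\beta_\mu)^2}\quad\text{if }\alpha_{\lambda'}\ne\beta_\mu .
\]
Any remaining mass in row $\mu$ is divided equally among the $\lambda'$ with $\alpha_{\lambda'}=\beta_\mu$.
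\end{Proposition}

\begin{proof}
This is a version of the classical computation of Clebsch--Gordan coefficients by characteristic identities \cite{Go}. The number $|\langle\xi_{T'},\xi_T\otimes e_a\rangle|^2$ is the squared norm that remains after the isotypic projections prescribed by $T'$ are applied to $\xi_T\otimes e_a$, from the bottom level upwards. The levels below $a$ cannot change, since $SO(a-1)$ fixes $e_a$. Before the projection at level $m\ge a$, the vector lies in the copy of $V_\nu$ labelled by $*$ if $m=a$, and by $\mu=\lambda^{(m-1)}$ if $m>a$. That projection multiplies the squared norm by the corresponding entry of $K_{\lambda,\nu}$. This proves the first claim.

If $\nu\not\prec\lambda$, then $\mu$ is determined by the coordinate of $\nu$ that violates interlacing. So the matrix has size one.

Let $\nu\prec\lambda$. The operator $S_m$ is diagonal in the first basis, with entries $\alpha_{\lambda'}$. By \eqref{eq:S}, its compression to the complement of $|*\rangle$ is $S_{m-1}+\frac12$, which is diagonal in the second basis with entries $\beta_\mu$. Cramer's rule and the Schur complement formula give
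\[
g(\zeta)=\sum_{\lambda'}\frac{|\langle*|\lambda'\rangle|^2}{\zeta-\alpha_{\lambda'}},\qquad
\frac1{g(\zeta)}=\zeta-\langle*|S_m|*\rangle-\sum_\mu\frac{|\langle\mu|S_m|*\rangle|^2}{\zeta-\beta_\mu}.
\]
The eigenvalue equation gives $(\alpha_{\lambda'}-\beta_\mu)\langle\mu|\lambda'\rangle=\langle\mu|S_m|*\rangle\langle*|\lambda'\rangle$. Two labels of one basis share a value only if they differ by the sign of their last coordinate. Conjugation by a diagonal sign matrix exchanges these two labels and fixes the others, so they carry equal weights. The formulas follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}

By \eqref{eq:schur}, the chain \eqref{eq:q} moves level $m$ from $\lambda$ to $\lambda'$ at total rate
$\frac12\sum_{a\le m}\|\Pi_{\lambda'}(\xi_T\otimes e_a)\|^2=\frac12r(\lambda,\lambda')$.
Comparing levels $m$ and $m-1$, we obtain
\begin{equation}\label{eq:bal}
K_{\lambda,\mu}(*,\lambda')+\sum_{\nu\sim\mu}r(\mu,\nu)K_{\lambda,\nu}(\mu,\lambda')=r(\lambda,\lambda')\qquad(\mu\prec\lambda,\ \lambda'\sim\lambda),
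\end{equation}
where entries with inadmissible labels are zero.

\begin{Proposition}\label{prop:cons}
For any doubly stochastic matrices $K_{\lambda,\nu}$ with the above labels that satisfy \eqref{eq:bal}, the avalanche dynamics started from the zero pattern is consistent.
\end{Proposition}

\begin{proof}
By \eqref{eq:bal} and induction on $m$, level $m$ moves from $\lambda$ to $\lambda'$ at rate $\frac12r(\lambda,\lambda')$, whatever the other levels are. This gives (M).

For patterns $T,T'$ of height $m$, let $\frac12w_m(T,T')$ be the rate of avalanches from $T$ to $T'$. Let $\mu\prec\lambda$ and $\nu\prec\lambda'$ be their two top rows, and let $T_-,T'_-$ be the patterns with the top row removed. Then
\[
w_m(T,T')=w_{m-1}(T_-,T'_-)K_{\lambda,\nu}(\mu,\lambda')+\mathbf 1_{T_-=T'_-}K_{\lambda,\nu}(*,\lambda').
\]
The columns of $K_{\lambda,\nu}$ sum to one. By induction, the sum of $w_m(T,T')$ over all $T$ with top row $\lambda\sim\lambda'$ is one, for every $T'$. Thus a uniform pattern with top row $\lambda$, conditioned on a move $\lambda\to\lambda'$, becomes a uniform pattern with top row $\lambda'$.

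The lower levels change only when level $m$ moves, and the rates of these moves do not depend on the lower levels. Hence the pattern of height $m$ is uniform at each time, given the entire record of the moves of level $m$. The higher levels are generated from this record by independent randomness. This gives (G).
\end{proof}

Since $\mathcal L$ is bounded, $\mathcal EP_{\varepsilon/2}=1+\varepsilon\mathcal{EL}+O(\varepsilon^2)$ on bounded functions of patterns. By \eqref{eq:L}, $\mathcal{EL}Y(T)=\sum_{T'}q(T,T')(Y(T')-Y(T))$. This completes the proof of (1).

For (2), follow a space-like path, using (G) for each step down and (M) for each step forward in time. This gives the Markov chain described in section 2.2. By (M), the left side of \eqref{eq:two} is the mean of $Y\cdot Q_{t'-t}Y'$ at time $t$. By (G) and \eqref{eq:L}, this mean equals the right side. \qed

\begin{Remark}
For $N\ge5$ there are infinitely many consistent Markov growths. Take $\kappa\prec\lambda$, with $\lambda$ of level $5$ and all coordinates far from each other and from zero. Write $\mathbf e_i$ for the coordinate vectors, and let
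\[
\mu_1=\kappa,\quad \mu_2=\kappa+\mathbf e_1+\mathbf e_2,\quad \nu_j=\kappa+\mathbf e_j,\quad \lambda'_k=\lambda+\mathbf e_k\qquad(j,k=1,2).
\]
The eight entries $K_{\lambda,\nu_j}(\mu_i,\lambda'_k)$ are positive by Proposition \ref{prop:rates}. For small $\varepsilon$, adding $\varepsilon(-1)^{i+j+k}/\dim\nu_j$ to them preserves the hypotheses of Proposition \ref{prop:cons}.
\end{Remark}

\section{Joint jumps of distant levels}

In this section, $L$ is a large parameter, and for each $L$ an arbitrary consistent growth is given. Levels lie in $[L/C_0,C_0L]$ and times in $[0,C_0L]$, for a fixed $C_0$. All estimates are uniform in the levels, the times and the growth. Statements about power series are meant coefficientwise, and the constants $C$ may depend on the coefficient.

Define
\begin{equation}\label{eq:x}
x_{\eta,\tau}(z)=\frac\eta2\,\frac{z+1}{z-1}+\frac\tau2\Big(z-\frac1z\Big),\qquad v(z)=\frac{z+z^{-1}}2-1 .
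\end{equation}
Then $x_{\eta,\tau}(1/z)=-x_{\eta,\tau}(z)$, and $x_{\eta,\tau}^2=(v+2)(\eta/2+\tau v)^2/v$ is the function that appears in \cite[Theorem 5.1]{Z}. Let $z_{\eta,\tau}(x)=1+\eta/x+\cdots$ be the inverse function near $x=\infty$. Define $\phi_k^{\eta,\tau}$ and $C_{jk}(\eta,\tau)$ by the expansions at $z=w=1$
\begin{align}
\sum_{k\ge1}\phi_k^{\eta,\tau}(\sigma)v(z)^k&=\log\Big(1-\frac{\sigma^2}{x_{\eta,\tau}(z)^2}\Big),\label{eq:phi}\\
\sum_{j,k\ge1}C_{jk}(\eta,\tau)v(z)^jv(w)^k&=\log\frac{x_{\eta,0}(z)^2-x_{\eta,0}(w)^2}{x_{\eta,\tau}(z)^2-x_{\eta,\tau}(w)^2}.\label{eq:C}
\end{align}
The polynomial $\phi_k^{\eta,\tau}$ is even, has degree $2k$, and vanishes at zero. Its coefficients are polynomials in $\tau$ and $1/\eta$. Let $f_k^{m,t}$ be the derivative of $\phi_k^{m/L,t/L}$, so that
\begin{equation}\label{eq:f}
\sum_kf_k^{m,t}(\sigma)v(z)^k=-\frac1{x_{m/L,t/L}(z)-\sigma}-\frac1{x_{m/L,t/L}(1/z)-\sigma}.
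\end{equation}
Finally, let $s_m(u)=s(\lambda^{(m)}(u-),\lambda^{(m)}(u))$ if level $m$ jumps at time $u$, and $s_m(u)=0$ otherwise.

\begin{Theorem}\label{thm:lln}
Let $M\le N$, with $M/L\to\eta'>0$ and $N/L\to\eta$. For all $j,k\ge1$ and $\tau>0$,
\[
\frac1{L^2}\sum_{u\le\tau L}f_j^{M,u}\Big(\frac{s_M(u)}L\Big)f_k^{N,u}\Big(\frac{s_N(u)}L\Big)\longrightarrow C_{jk}(\eta,\tau)\qquad\text{in probability.}
\]
\end{Theorem}

We treat one level in section 4.1 and two consecutive levels in section 4.2. The estimates are combined in section 4.3.

\subsection{One level}

For a signature $\lambda$, put $\Lambda=1+l_1/L$ and
\[
G(x)=\frac1L\sum_{\lambda'\sim\lambda}\frac{r(\lambda,\lambda')}{x-\sigma},\qquad \sigma=\frac{s(\lambda,\lambda')}L .
\]

\begin{Lemma}\label{lem:one}
Let $\lambda=\lambda^{(m)}(t)$, $\eta=m/L$ and $\tau=t/L$.
\begin{enumerate}
\item[(1)] $\E e^{l_1/2}\le e^{t+2m}$. In particular, every moment of $\Lambda$ is bounded.
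\item[(2)] The coefficients of $G(x)+1-z_{\eta,\tau}(x)$ tend to zero in all moments.
\item[(3)] Let $t_0\ge t$ and $Y(\lambda)=\sum_i\phi_k^{\eta,t_0/L}(l_i/L)$. Then
\[
\max_{\lambda'\sim\lambda}\Big|L\big(Q_{t_0-t}Y(\lambda')-Q_{t_0-t}Y(\lambda)\big)-f_k^{m,t}(\sigma)\Big|
\]
tends to zero in all moments.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Let $h=iF_{12}$. The normalized character $\lambda\mapsto\tr_\lambda e^h$ is an eigenfunction of $\mathcal Q$ with eigenvalue $\cosh1-1$, so its mean is at most $e^t$. The eigenspace of $h$ with eigenvalue $\lambda_1$ contains the $SO(m-2)$-module with signature $(\lambda_2,\dots,\lambda_n)$. By Weyl's formula, the dimension of this module divided by $\dim\lambda$ is at least
\[
\frac{(m-2)!}{2\,l_1^{m-2}}\ge2^{1-m}e^{-l_1/2}.
\]
Hence $\tr_\lambda e^h\ge e^{l_1/2-2m}$.

(2) Put $p_j=L^{-1}\sum_i(l_i/L)^{2j}$ and $\Psi(x)=-\sum_{j\ge1}p_jx^{-2j}/j$, and give $p_j$ the weight $2j$. By \eqref{eq:PP}, the coefficient of $x^{-d-1}$ in $G$ is a polynomial in $\eta$, $1/L$ and the $p_j$, of weight at most $d$. Up to terms divisible by $1/L$, we have $G=e^{\eta/x+\Psi'}-1$. A jump changes $p_j$ by
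\begin{equation}\label{eq:dp}
\frac1L\Big[\Big(\sigma+\frac1{2L}\Big)^{2j}-\Big(\sigma-\frac1{2L}\Big)^{2j}\Big]=\frac{2j\sigma^{2j-1}}{L^2}+O(\Lambda^CL^{-4}).
\end{equation}
It follows that $L\mathcal Q$ preserves the finite-dimensional space of polynomials in the $p_j$ of weight at most $d$. On this space it differs by $O(1/L)$ from the derivation given by
\begin{equation}\label{eq:flow}
\partial_\tau\Psi=1-\cosh(\eta/x+\Psi').
\end{equation}
Indeed, $L\mathcal Q\Psi=-\frac12(G(x)+G(-x))$ to leading order, and the terms with higher derivatives in the $p_j$ are $O(L^{-2})$. Therefore $Q_{\tau L}$ acts on this space as composition with the time $\tau$ flow of \eqref{eq:flow}, up to an error $O(1/L)$ in the coefficients.

At time zero, $p_j=\int_0^{\eta/2}\sigma^{2j}d\sigma+O(1/L)$. Let $\bar p_j(\tau)$ be the solution of \eqref{eq:flow} that starts from these integrals. For this solution, $z=e^{\eta/x+\Psi'}$ satisfies
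\[
\partial_\tau z+\tfrac12(z-z^{-1})\partial_xz=0,\qquad z|_{\tau=0}=\frac{x+\eta/2}{x-\eta/2}.
\]
Thus $z=z_{\eta,\tau}(x)$. Applying $Q_t$ to the even powers of $p_j-\bar p_j(\tau)$ shows that $p_j-\bar p_j(\tau)\to0$ in all moments. This proves (2).

(3) The linearization of \eqref{eq:flow} at $\bar p$ is $\partial_\tau\delta\Psi+\frac12(z-z^{-1})\partial_x\delta\Psi=0$. So $\delta\Psi(x_{\eta,\tau}(z))$ is constant in $\tau$ for fixed $z$. Take the coefficient of $v^k$, and note that $Y/L$ is a linear form in the $p_j$. Its composition with the flow from $\tau$ to $t_0/L$ therefore has, at $\bar p(\tau)$, the differential $L^{-1}\sum_i\phi_k^{\eta,\tau}(l_i/L)$, again read as a linear form in the $p_j$. By \eqref{eq:dp} and Taylor's formula, the maximum in (3) is at most $C\Lambda^C\big(L^{-1}+\sum_{j\le k}|p_j-\bar p_j(\tau)|\big)$.
\end{proof}

\subsection{Two consecutive levels}

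We use two standard inequalities \cite{LLP}. If a martingale $\mathsf M$ starts at zero and has quadratic variation $[\mathsf M]$ and predictable bracket $\langle\mathsf M\rangle$, then for integers $d\ge1$,
\begin{equation}\label{eq:bdg}
\E[\mathsf M]_t^2\le C\,\E\mathsf M_t^4,\qquad \E\mathsf M_t^{2d}\le C_d\Big(\E\langle\mathsf M\rangle_t^d+\E\sum_{u\le t}|\mathsf M_u-\mathsf M_{u-}|^{2d}\Big).
\end{equation}

\begin{Lemma}\label{lem:step}
For every consistent growth,
\[
\E\sum_{u\le t}|s_m(u)-s_{m-1}(u)|\le CL^2\log L,\qquad \E\Big(\sum_{u\le t}\big(s_m(u)-s_{m-1}(u)\big)^2\Big)^2\le CL^6 .
\]
\end{Lemma}

\begin{proof}
Let $f$ be a bounded odd function. By \eqref{eq:grad}, there are functions $Y_m$ and $Y_{m-1}$ of the two levels with jumps $f(s_m)$ and $f(s_{m-1})$. Put $Y=Y_m-Y_{m-1}$. By (M), $Y$ has the drift $\mathcal QY_m-\mathcal QY_{m-1}$ with respect to $\mathcal F_t$. Hence
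\[
\E[Y]_t=\E Y(t)^2-Y(0)^2-2\int_0^t\E\big[Y(\mathcal QY_m-\mathcal QY_{m-1})\big]du .
\]
The right side involves only the laws of $T(u)$ at single times. These are the same for all consistent growths, so $\E[Y]_t$ can be computed in the observed growth. There, \eqref{eq:grad} and \eqref{eq:q} give
\begin{equation}\label{eq:gamma}
\sum_{T'}q(T,T')\big(Y(T')-Y(T)\big)^2=\frac12\sum_{a\le m}\big\|(f(S_m)-f(S_{m-1}))(\xi_T\otimes e_a)\big\|^2 .
\end{equation}
Averaging over $T$, we find that every consistent growth satisfies
\begin{equation}\label{eq:exact}
\E\sum_{u\le t}\big(f(s_m(u))-f(s_{m-1}(u))\big)^2=\frac12\int_0^t\E\|f(S_m)-f(S_{m-1})\|_2^2\,du,
\end{equation}
where the norm is taken on $V_\lambda\otimes\C^m$ with $\lambda=\lambda^{(m)}(u)$.

Let $J$ be the projection onto $V_\lambda\otimes\C^{m-1}$. Then $\|1-J\|_1=1$, and
\[
S_m-S_{m-1}=(1-J)S_m+JS_m(1-J)+\tfrac12J .
\]
So the operator norm and the trace norm of this difference are both at most $CL\Lambda$. By Duhamel's formula, $W_\omega=\sin\omega S_m-\sin\omega S_{m-1}$ has both norms at most $C\omega L\Lambda$ for $\omega>0$. Also $\|W_\omega\|\le2$ and $\|W_\omega\|_1\le2m$. Therefore
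\[
\|W_\omega\|_2^2\le\|W_\omega\|\,\|W_\omega\|_1\le C\Lambda^2\min(\omega^2L^2,\ \omega L,\ L).
\]
The integral of this bound against $d\omega/\omega^2$ is at most $C\Lambda^2L\log L$. On the other hand, for real $a,b$,
\[
\int_0^\infty(\sin\omega a-\sin\omega b)^2\frac{d\omega}{\omega^2}=\frac\pi2\big(|a|+|b|-|a+b|+|a-b|\big)\ge\frac\pi2|a-b| .
\]
Integrating \eqref{eq:exact} with $f(s)=\sin\omega s$ proves the first estimate.

For the second, note that $\mathcal Qc_m=\tr_\lambda S_m=m(m-1)/2$. By (M),
\[
\mathsf M_t=\tfrac12(c_m-c_{m-1})(T(t))-\tfrac12(m-1)t
\]
is a martingale with jumps $s_m-s_{m-1}$. By \eqref{eq:bdg}, it suffices to prove $\E\mathsf M_t^4\le CL^6$. This again depends only on the law of $T(t)$, so we may use the observed growth. By \eqref{eq:S} and \eqref{eq:gamma} with $f(s)=s$, its bracket $\langle\mathsf M\rangle$ grows at the rate
\[
\tfrac18m(m-1)+c_m-c_{m-1}\le\|S_m(\xi_T\otimes e_m)\|^2\le CL^2\Lambda^2 .
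\]
Its jumps have size at most $CL\Lambda$ and occur at rate at most $m/2$. The second inequality in \eqref{eq:bdg} now gives the bound.
\end{proof}

The next lemma identifies the mean displacement between consecutive levels. For signatures $\lambda'\sim\lambda$ of level $m$, define
\[
\bar f_j^{\,m,t}(\lambda,\lambda')=\frac{\tr_\lambda\big(\Pi_{\lambda'}f_j^{m-1,t}(S_{m-1}/L)\big)}{r(\lambda,\lambda')}.
\]

\begin{Lemma}\label{lem:mean}
With $\lambda=\lambda^{(m)}(t)$ and $\sigma=s(\lambda,\lambda')/L$,
\[
\E\sum_{\lambda'\sim\lambda}r(\lambda,\lambda')\,\big|\bar f_j^{\,m,t}(\lambda,\lambda')-f_j^{m,t}(\sigma)\big|\longrightarrow0 .
\]
\end{Lemma}

\begin{proof}
Let $X=S_m/L$, and expand $R=(x-X)^{-1}$ at $x=\infty$. Let $\iota$ be the map $\xi\mapsto\xi\otimes e_m$. The Schur complement formula gives
\[
J(x-JXJ)^{-1}=R-R\,\iota\,(R_{mm})^{-1}\iota^*R .
\]
Since $S_{m-1}/L=JXJ-J/(2L)$, shifting $x$ by $1/(2L)$ yields
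\begin{equation}\label{eq:res}
J(x-S_{m-1}/L)^{-1}=R+\frac1{2L}\partial_xR-R\,\iota\,(R_{mm})^{-1}\iota^*R+O(\Lambda^C/L)
\end{equation}
in trace norm. Here we used $\|1\|_1=m$ and $\|\iota\iota^*\|_1=1$.

We claim that $R_{mm}$ is nearly a scalar. The Casimir element is at least $m-1$ on every nontrivial irreducible representation of $SO(m)$. Applying this to $\operatorname{End}V_\lambda$ gives
\[
(m-1)\|Y-\tr_\lambda Y\|_2^2\le\sum_{a<b}\|[F_{ab},Y]\|_2^2\qquad(Y\in\operatorname{End}V_\lambda).
\]
Take $Y=W_{mm}$ with $W=X^d$. Since $W$ commutes with $SO(m)$, we have $[F_{ab},Y]=0$ for $a<b<m$, and $[F_{am},Y]=W_{ma}+W_{am}$. The right side is therefore at most $4\|W\|^2$. By \eqref{eq:schur}, $\tr_\lambda R_{mm}=LG/m$. Each coefficient of $(R_{mm})^{-1}$ is a polynomial in the operators $(X^d)_{mm}$. Hence
\[
(R_{mm})^{-1}=\frac m{LG}+O(\Lambda^CL^{-1/2})
\]
in $\|\cdot\|_2$, and so also in $\|\cdot\|_1$, on $V_\lambda$.

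Insert this into \eqref{eq:res} and take the trace against $\Pi_{\lambda'}$. By \eqref{eq:schur},
\[
\tr_\lambda\big(\Pi_{\lambda'}J(x-S_{m-1}/L)^{-1}\big)=r(\lambda,\lambda')\Big[1+\frac1L\Big(\frac12+\frac1{G(x)}\Big)\partial_x\Big]\frac1{x-\sigma}+\varepsilon_{\lambda'} .
\]
The errors satisfy $\sum_{\lambda'}|\varepsilon_{\lambda'}|\le C\Lambda^CL^{-1/2}$, because $\sum_{\lambda'}|\tr_\lambda(\Pi_{\lambda'}W)|\le\|W\|_1$ for every $W$.

Now put $x=x_{(m-1)/L,t/L}(z)$ and expand at $z=1$. By Lemma \ref{lem:one}(2), replacing $\frac12+\frac1G$ by $\frac{z+1}{2(z-1)}$ changes $\E\sum_{\lambda'}|\varepsilon_{\lambda'}|$ by $o(1)$. By \eqref{eq:x},
\[
x+\frac1L\,\frac{z+1}{2(z-1)}=x_{m/L,t/L}(z).
\]
So the main term becomes $r(\lambda,\lambda')\big[(x_{m/L,t/L}(z)-\sigma)^{-1}+O(\Lambda^CL^{-2})\big]$. Add the same expression with $z$ replaced by $1/z$, and use \eqref{eq:f}. The factor $J$ can then be dropped, because $f_j^{m-1,t}(0)=0$.
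\end{proof}

\subsection{Proof of Theorem \ref{thm:lln}}

Suppose first that $M=N$. The sum then concerns one level, and it differs from its compensator by a term of variance $O(L^{-2})$. By Lemma \ref{lem:one}(2), at time $\tau'L$ and with $x=x_{\eta,\tau'}$,
\[
\frac1L\sum_{\lambda'}\frac{r(\lambda,\lambda')}{(x(z)-\sigma)(x(w)-\sigma)}=-\frac{G(x(z))-G(x(w))}{x(z)-x(w)}\longrightarrow-\frac{z-w}{x(z)-x(w)} .
\]
By \eqref{eq:f}, the limiting rate of the compensator is generated by half the sum of this expression over the four pairs $(z^{\pm1},w^{\pm1})$. That half-sum equals $-\partial_{\tau'}\log(x(z)^2-x(w)^2)$. Integration over $\tau'\in[0,\tau]$ gives \eqref{eq:C}.

Now let $M<N$. Let $I$ be the set of jump times of level $N$ in $[0,\tau L]$. Let $\mathcal A$ be the event that $|I|\le C_1L^2$ and $l_1^{(N)}\le C_1L$ throughout this time interval. For $C_1$ large, $\mathbb P(\mathcal A)\to1$. Indeed, jumps occur at rate at most $N/2$, and by Lemma \ref{lem:one}(1) the expected number of jumps from states with $l_1>C_1L-1$ is exponentially small. On $\mathcal A$, interlacing gives $|s_m|\le C_1L+1$ for all $m\le N$. For $M\le m\le N$, define the $\mathcal H_m$-measurable variable
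\[
Z_m=\frac{\mathbf 1_{\mathcal A}}{L^2}\sum_{u\in I}f_j^{m,u}\Big(\frac{s_m(u)}L\Big)f_k^{N,u}\Big(\frac{s_N(u)}L\Big).
\]
It remains to show that $Z_M-Z_N\to0$ in probability. Write
\begin{equation}\label{eq:split}
Z_M-Z_N=\sum_{m=M+1}^N\big(\E[Z_{m-1}|\mathcal H_m]-Z_m\big)+\sum_{m=M+1}^N\big(Z_{m-1}-\E[Z_{m-1}|\mathcal H_m]\big).
\end{equation}

\emph{The first sum.} Given $\mathcal H_m$, the times $u\in I$ are known, and level $m-1$ ranges over a finite set on bounded time intervals. Approaching $u$ through rational times shows that (G) holds at both $u$ and $u-$. By \eqref{eq:grad}, $f_j^{m-1,u}(s_{m-1}(u)/L)$ is the jump of a function $Y$ of level $m-1$. Its conditional mean is therefore
\[
\tr_{\lambda'}Y-\tr_\lambda Y,\qquad \lambda=\lambda^{(m)}(u-),\quad\lambda'=\lambda^{(m)}(u).
\]
If level $m$ does not jump at $u$, this is $0=f_j^{m,u}(0)$. Otherwise it equals $\bar f_j^{\,m,u}(\lambda,\lambda')$, by \eqref{eq:schur} and \eqref{eq:grad}. We bound the sum over $I$ by the sum over all jumps of level $m$. Lemma \ref{lem:mean} then gives
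\[
\E\big|\E[Z_{m-1}|\mathcal H_m]-Z_m\big|\le\frac C{L^2}\int_0^{\tau L}\E\sum_{\lambda'}r(\lambda,\lambda')\big|\bar f_j^{\,m,u}(\lambda,\lambda')-f_j^{m,u}(\sigma)\big|\,du=o(1/L).
\]
Thus the first sum in \eqref{eq:split} tends to zero in mean.

\emph{The second sum.} Its terms are orthogonal, and the $m$-th has second moment at most $\E(Z_{m-1}-Z_m)^2$. We have $|Z_{m-1}-Z_m|\le C(U_m+1/L)$, where
\[
U_m=\frac{\mathbf 1_{\mathcal A}}{L^3}\sum_{u\in I}|s_m(u)-s_{m-1}(u)| .
\]
By the Cauchy--Schwarz inequality, $U_m^2\le C_1L^{-4}\sum_{u\le\tau L}(s_m(u)-s_{m-1}(u))^2$. Lemma \ref{lem:step} therefore gives $\E U_m\le CL^{-1}\log L$ and $\E U_m^4\le CL^{-2}$. By H\"older's inequality,
\[
\E U_m^2\le(\E U_m)^{2/3}(\E U_m^4)^{1/3}\le CL^{-4/3}(\log L)^{2/3}.
\]
There are $O(L)$ terms, so the second sum tends to zero in mean square. \qed

\section{Three-dimensional Gaussian fluctuations}

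In this section, we find the joint fluctuations of a consistent growth at arbitrary levels and times.

The liquid region $\mathcal D$ is the set of $\varkappa=(\nu,\eta,\tau)\in(0,\infty)^3$ for which the equation $x_{\eta,\tau}(z)=\nu$ has a root in the open upper half-plane. The equation is cubic, so this root is unique. We denote it by $\Upsilon(\varkappa)$. Put
\[
B(z,w)=\tfrac12\big[(z-1)(w-1)+(z^{-1}-1)(w^{-1}-1)\big].
\]
For $\varkappa_1,\varkappa_2\in\mathcal D$, let $z=\Upsilon(\varkappa_1)$ and $w=\Upsilon(\varkappa_2)$, and define
\begin{equation}\label{eq:green}
\mathcal G(\varkappa_1,\varkappa_2)=\frac1{2\pi^2}\log\left|\frac{(1-\theta B(z,w))(1-\theta B(z,1/w))}{(1-\theta B(z,\bar w))(1-\theta B(z,1/\bar w))}\right|,\qquad\theta=\frac{\min(\tau_1,\tau_2)}{\max(\eta_1,\eta_2)} .
\end{equation}
Set $\mathcal G=0$ if either point lies outside $\mathcal D$.

\begin{Theorem}\label{thm:main}
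Let $(\eta_j,\tau_j)$, $1\le j\le d$, be arbitrary pairs of positive numbers, and put $m_j=\lfloor\eta_jL\rfloor$ and $t_j=\tau_jL$. Let each $\psi_j$ be an odd polynomial or a continuous function with compact support in $(0,\infty)$. For each $L$, take any consistent growth of height at least $\max_jm_j$. As $L\to\infty$, the variables
\begin{equation}\label{eq:obs}
\int_0^\infty\psi_j(\nu)\big(H(\nu L,m_j,t_j)-\E H(\nu L,m_j,t_j)\big)\,d\nu,\qquad1\le j\le d,
\end{equation}
converge jointly in distribution to a centered Gaussian vector with covariance
\begin{equation}\label{eq:cov}
\int_0^\infty\!\!\int_0^\infty\psi_i(\nu)\psi_j(\nu')\,\mathcal G\big((\nu,\eta_i,\tau_i),(\nu',\eta_j,\tau_j)\big)\,d\nu\,d\nu' .
\end{equation}
If all the $\psi_j$ are polynomials, the joint moments converge as well.
\end{Theorem}

\begin{Remark}
For $\psi(\nu)=2k\nu^{2k-1}$, the variable \eqref{eq:obs} is the centered value of $L^{-2k}\sum_il_i^{2k}$. These power sums are the central elements studied in \cite{Z}. By \eqref{eq:two}, our limit is therefore the Gaussian field of the non-commutative walk, along both space-like and time-like paths.
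\end{Remark}

\subsection{Polynomial test functions}

Fix $k_1,\dots,k_d\ge1$, and let $Y_j(\lambda)=\sum_i\phi_{k_j}^{m_j/L,\tau_j}(l_i/L)$. Define
\[
\mathsf M_j(\tau)=\E\big[Y_j(\lambda^{(m_j)}(t_j))\,\big|\,\mathcal F_{\tau L}\big]-\E Y_j(\lambda^{(m_j)}(t_j)).
\]
These are martingales in one filtration. By (M), for $\tau\le\tau_j$ the conditional expectation equals $Q_{t_j-\tau L}Y_j(\lambda^{(m_j)}(\tau L))$. By Lemma \ref{lem:one}(3), its jump at a time $u\le t_j$ is $L^{-1}f_{k_j}^{m_j,u}(s_{m_j}(u)/L)$ plus an error, and the sum of the squared errors tends to zero in mean. The Cauchy--Schwarz inequality and Theorem \ref{thm:lln} now give
\[
[\mathsf M_i,\mathsf M_j]_\tau\longrightarrow C_{k_ik_j}\big(\max(\eta_i,\eta_j),\min(\tau,\tau_i,\tau_j)\big)\qquad\text{in probability.}
\]
The expected sum of the fourth powers of the jumps is $O(L^{-2})$.

The martingale central limit theorem \cite[Theorem 7.1.4]{EK} applies to martingales that start at zero, whose largest jump tends to zero in mean, and whose covariations converge in probability to continuous deterministic functions. It says that they converge to the centered Gaussian martingale with those covariations. Hence $(\mathsf M_j(\tau_j))_j$ has a Gaussian limit. All its moments are bounded by \eqref{eq:bdg}, so they converge too.

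The $\phi_k^{\eta,\tau}$ form a basis of the even polynomials vanishing at zero, and they depend continuously on $\eta$. This proves joint Gaussian convergence for all odd polynomials $\psi_j$. To record the covariance, let $\Xi_j(x)$ be the centered value of $\sum_i\log(1-l_i^2/(Lx)^2)$ at level $m_j$ and time $t_j$, as a series in $1/x$. A direct computation gives
\begin{equation}\label{eq:fact}
x_{\eta,\tau}(z)-x_{\eta,\tau}(w)=\big(x_{\eta,0}(z)-x_{\eta,0}(w)\big)\Big(1-\frac\tau\eta B(z,w)\Big).
\end{equation}
By \eqref{eq:phi}, \eqref{eq:C} and \eqref{eq:fact}, the limiting covariance of $\Xi_1(x_1)$ and $\Xi_2(x_2)$ is
\begin{equation}\label{eq:c}
\Gamma(x_1,x_2)=-\log(1-\theta B(z,w))-\log(1-\theta B(z,1/w)),
\end{equation}
where $z=z_{\eta_1,\tau_1}(x_1)$ and $w=z_{\eta_2,\tau_2}(x_2)$.

\begin{Example}
The limiting covariance of $L^{-2}\sum_il_i^2$ at two points is $\eta_1^2\eta_2^2(\theta/2+\theta^2)$. For a space-like pair with $\theta=\tau_1/\eta_1$, this is the value $\frac12\tau_1\eta_1\eta_2^2+\tau_1^2\eta_2^2$ found in \cite{Z}.
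\end{Example}

\subsection{Computing the kernel}

For non-real $x$, the equation $x_{\eta,\tau}(z)=x$ has no real root. For large $x$, its roots are close to $1+\eta/x$, $2x/\tau$ and $-\tau/(2x)$. Hence exactly one root lies in the half-plane opposite to $x$. This root continues $z_{\eta,\tau}$ holomorphically to $\C\setminus\mathbb R$. If $(\nu,\eta,\tau)\in\mathcal D$, its boundary values at $\nu-i0$ and $\nu+i0$ are $\Upsilon$ and $\overline\Upsilon$. At any other $\nu>0$, the two boundary values are real and equal.

Take $w=\bar z$ in \eqref{eq:fact}. Since $\operatorname{Im}x_{\eta,0}(z)$ and $\operatorname{Im}z$ have opposite signs, we get $B(z,\bar z)<\eta/\tau$ for $z=z_{\eta,\tau}(x)$ and non-real $x$. We also get $B(\Upsilon,\overline\Upsilon)=\eta/\tau$. By the Cauchy--Schwarz inequality, the arguments in \eqref{eq:c} satisfy
\begin{equation}\label{eq:rho}
|\theta B(z,w^{\pm1})|<\varrho,\qquad \varrho=\sqrt{\frac{\min(\tau_1,\tau_2)\min(\eta_1,\eta_2)}{\max(\tau_1,\tau_2)\max(\eta_1,\eta_2)}}\le1 .
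\end{equation}
So $\Gamma$ is holomorphic off the real axes, and it is bounded if $\varrho<1$. If $\varrho=1$, the pairs $(\eta_j,\tau_j)$ coincide. The bound on $B(z,\bar z)$ keeps $z^{\pm1}$ bounded, so $x_{\eta,0}(z)=x-\frac\tau2(z-z^{-1})$ is bounded for bounded $x$. Then \eqref{eq:fact} gives, on bounded sets,
\begin{equation}\label{eq:low}
|1-\theta B(z,w^{\pm1})|\ge|x_1\mp x_2|/C .
\end{equation}
Thus $\Gamma$ has at worst integrable logarithmic singularities.

For an odd polynomial $\psi_j$, the variable \eqref{eq:obs} equals $-\frac1{4\pi i}\oint\psi_j(x)\Xi_j(x)\,dx$. The limiting covariance is therefore $-\frac1{16\pi^2}\oint\oint\psi_1\psi_2\Gamma$, taken over large contours. Collapse both contours onto the real axis, using dominated convergence. The function $\Gamma$ is even in each variable, so the four quadrants contribute equally. The result is
\[
\frac1{2\pi^2}\int_0^\infty\!\!\int_0^\infty\psi_1(\nu)\psi_2(\nu')\operatorname{Re}\big[\Gamma(\nu-i0,\nu'+i0)-\Gamma(\nu-i0,\nu'-i0)\big]\,d\nu\,d\nu',
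\]
which is \eqref{eq:cov}.

\subsection{Continuous test functions}

We first show that for a Lipschitz function $\Phi$, the statistic $Y(\lambda)=\sum_i\Phi(l_i^2/L^2)$ satisfies
\begin{equation}\label{eq:lip}
\operatorname{Var}Y(\lambda^{(m)}(t))\le C\operatorname{Lip}(\Phi)^2 .
\end{equation}
Forget the signs, so that $l_i\ge0$. By Weyl's formula, $l_i$ jumps by $\pm1$ at a rate equal to a function of $l_i$ times
\[
\prod_{j\ne i}\Big(1+\frac{1\pm2l_i}{l_i^2-l_j^2}\Big),
\]
and left jumps require $l_i\ge1$. The factors are nonnegative. They increase in $l_j$ for right jumps and decrease in $l_j$ for left jumps. Two copies of the chain can therefore be coupled so as to preserve the coordinatewise order. Neighbouring signatures are ordered, and $\sum_il_i^2$ has constant drift. Hence
\[
|Q_uY(\lambda')-Q_uY(\lambda)|\le2\operatorname{Lip}(\Phi)L^{-2}|s(\lambda,\lambda')| .
\]
Summing the squared jumps of the martingale $Q_{t-u}Y(\lambda^{(m)}(u))$ proves \eqref{eq:lip}.

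If $\psi$ is continuous with compact support in $(0,\infty)$, then \eqref{eq:obs} is the centered statistic of the $C^1$ function $\Phi(y)=\int_0^{\sqrt y}\psi$. Approximate $\Phi$ by polynomials in $C^1[0,C_1^2]$, with $C_1$ large. By Lemma \ref{lem:one}(1), the event $l_1>C_1L$ contributes a term that vanishes in mean square. By \eqref{eq:lip}, the remaining error has arbitrarily small variance, uniformly in $L$. The kernel in \eqref{eq:cov} is integrable and has bounded support, so the covariances of the approximations converge to \eqref{eq:cov}. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Space-like and time-like directions}

If $\eta_1\ge\eta_2$ and $\tau_1\le\tau_2$, then $\theta=\tau_1/\eta_1$. Since $x_{\eta_1,\tau_1}(z)$ is real, \eqref{eq:fact} reduces \eqref{eq:green} to
\[
\mathcal G(\varkappa_1,\varkappa_2)=\frac1{2\pi^2}\log\left|\frac{z+z^{-1}-\bar w-\bar w^{-1}}{z+z^{-1}-w-w^{-1}}\right| .
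\]
This is the Gaussian free field of \cite{K14,Z}. The map $\Upsilon$ is constant on rays through the origin. If this formula held for all pairs of points, as in the conjecture of \cite{BF}, the covariance would be infinite along each ray. For consistent growth it is finite off the diagonal.

\begin{Proposition}
Uniformly for distinct $\varkappa_1,\varkappa_2$ in a compact subset of $\mathcal D$,
\[
\mathcal G(\varkappa_1,\varkappa_2)=-\frac1{2\pi^2}\log|\varkappa_1-\varkappa_2|+O(1).
\]
\end{Proposition}

\begin{proof}
A factor $1-\theta B(z,\omega)$ in \eqref{eq:green} can vanish only if $\varrho=1$ and equality holds in the Cauchy--Schwarz inequality. This forces $\omega=\bar z$. That is impossible for $\omega=w$ and $\omega=1/\bar w$, which lie in the upper half-plane. It is also impossible for $\omega=1/w$, since it would give $\nu_1=-\nu_2$.

The remaining factor $\delta=|1-\theta B(z,\bar w)|$ is locally Lipschitz and vanishes exactly on the diagonal. By \eqref{eq:rho},
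\[
\delta\ge1-\varrho\ge(|\eta_1-\eta_2|+|\tau_1-\tau_2|)/C .
\]
By \eqref{eq:low} and the Lipschitz property, near the diagonal we also have
\[
\delta\ge|\nu_1-\nu_2|/C-C(|\eta_1-\eta_2|+|\tau_1-\tau_2|).
\]
Thus $\delta$ is comparable to $|\varkappa_1-\varkappa_2|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ANM} M. Adler, E. Nordenstam and P. van Moerbeke, Consecutive minors for Dyson's Brownian motions, arXiv:1007.0220.
\bibitem{AF} F. Aigner and G. Frieden, $q$RS$t$: a probabilistic Robinson--Schensted correspondence for Macdonald polynomials, arXiv:2009.03526.
\bibitem{Bi} P. Biane, Quantum random walk on the dual of $SU(n)$, Probab. Theory Related Fields 89 (1991).
\bibitem{Bo} A. Borodin, CLT for spectra of submatrices of Wigner random matrices II. Stochastic evolution, arXiv:1011.3544.
\bibitem{BF} A. Borodin and P. L. Ferrari, Anisotropic growth of random surfaces in $2+1$ dimensions, Comm. Math. Phys. 325 (2014).
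\bibitem{BK} A. Borodin and J. Kuan, Random surface growth with a wall and Plancherel measures for $O(\infty)$, Comm. Pure Appl. Math. 63 (2010).
\bibitem{BP} A. Borodin and L. Petrov, Nearest neighbor Markov dynamics on Macdonald processes, Adv. Math. 300 (2016).
\bibitem{BG} A. Bufetov and V. Gorin, Representations of classical Lie groups and quantized free convolution, Geom. Funct. Anal. 25 (2015).
\bibitem{CW} R. Cairoli and J. B. Walsh, Stochastic integrals in the plane, Acta Math. 134 (1975).
\bibitem{CD} F. Chapon and M. Defosseux, Quantum random walks and minors of Hermitian Brownian motion, arXiv:1009.0808.
\bibitem{EK} S. N. Ethier and T. G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.
\bibitem{Go} M. D. Gould, The characteristic identities and reduced matrix elements of the unitary and orthogonal groups, J. Austral. Math. Soc. Ser. B 20 (1978).
\bibitem{H} J. Huang, $\beta$-nonintersecting Poisson random walks: law of large numbers and central limit theorems, Int. Math. Res. Not. (2021).
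\bibitem{K14} J. Kuan, The Gaussian free field in interlacing particle systems, Electron. J. Probab. 19 (2014).
\bibitem{K16} J. Kuan, Three-dimensional Gaussian fluctuations of non-commutative random surfaces along time-like paths, Adv. Math. 303 (2016).
\bibitem{LLP} E. Lenglart, D. L\'epingle and M. Pratelli, Pr\'esentation unifi\'ee de certaines in\'egalit\'es de la th\'eorie des martingales, S\'eminaire de Probabilit\'es XIV (1980).
\bibitem{MS} B. Misra and E. C. G. Sudarshan, The Zeno's paradox in quantum theory, J. Math. Phys. 18 (1977).
\bibitem{PP} A. M. Perelomov and V. S. Popov, Casimir operators for semisimple Lie groups, Math. USSR Izv. 2 (1968).
\bibitem{Ze} D. P. \v{Z}elobenko, Compact Lie Groups and Their Representations, American Mathematical Society, 1973.
\bibitem{Z} Z. Zhou, Three-dimensional Gaussian fluctuations of non-commutative random surface growth with a reflecting wall, arXiv:2203.15920.
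\end{thebibliography}

\end{document}
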